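\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\bSigma}{\boldsymbol\Sigma}
\newcommand{\btheta}{\boldsymbol\theta}
\newcommand{\bpi}{\boldsymbol\pi}
\newcommand{\rR}{\mathsf R}
\newcommand{\rL}{\mathsf L}
\DeclareMathOperator{\ord}{ord}

\title{The Order of Identifiability of a Mixture of Generalized Hyperbolic Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite mixtures of generalized hyperbolic distributions are identifiable. We ask which power of the parameter error is controlled by the Hellinger distance near a fixed mixture with a known number $G\ge2$ of distinct components. In every dimension, the least power that works for all choices of components, and for almost all mixing proportions, is exactly
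\[
r_G=3G-1-\big\lceil\sqrt{G/2}\,\big\rceil .
\]
The corresponding local minimax rate is $n^{-1/(2r_G)}$, which is $n^{-1/8}$ for two components and $n^{-1/12}$ for three. It occurs when the components differ only in their index parameters, by a particular pattern of integers. The indices themselves can be estimated at rate $n^{-1/2}$. The power $4G-4$ works for all positive mixing proportions, and an example shows that exceptional proportions can require more than $r_G$. We also determine exactly when the Fisher information is singular.
\end{abstract}

\section{Introduction}

A finite mixture model has density
\[
f(\mathbf x\mid\Psi)=\sum_{g=1}^G\pi_g f(\mathbf x\mid\btheta_g),\qquad \Psi=(\bpi,\btheta_1,\dots,\btheta_G).
\]
In clustering, $\pi_g$ and $\btheta_g$ are read as the size and the description of a group. This reading requires identifiability: the density must determine $\Psi$ up to relabelling \citep{yakowitz68}. \cite{browne15} introduced mixtures of generalized hyperbolic distributions for clustering and gave an identifiability theorem for them. They single out one feature of the model, namely that every component has its own free index parameter. A quantitative version of their theorem would be an inequality
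\begin{equation}\label{eq:inverse}
\|\Psi-\Psi_0\|^{r}\le C\,h(\Psi,\Psi_0)\qquad\text{for $\Psi$ near $\Psi_0$},
\end{equation}
where $h$ is the Hellinger distance between the densities. Regular models have $r=1$. A larger least exponent $r$ slows estimation from $n^{-1/2}$ to $n^{-1/(2r)}$.

Most work on such inequalities concerns components that merge. \cite{heinrich18} obtain the minimax rate $n^{-1/(4G-2)}$ for strongly identifiable one-parameter families. For location-scale Gaussian mixtures, \cite{zhang26} find the exact exponent under over-fitting, and \cite{nguyen26} find how rates depend on separation. The closest precedent for our work is \cite{ho16}. They observe that a gamma mixture fails to be first-order identifiable, even with $G$ known, if two components share a rate and their shapes differ by one. They do not find the exponent in \eqref{eq:inverse}. \cite{ho19} develop a theory of such singularities and apply it to skew-normal mixtures. We know of no earlier result on the exponent for generalized hyperbolic mixtures.

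We show that the free index makes $r=1$ fail, and we determine by how much. Put
\begin{equation}\label{eq:rG}
m=\big\lceil\sqrt{G/2}\,\big\rceil,\qquad r_G=3G-1-m .
\end{equation}
For $G\ge2$ we construct $G$ distinct components for which \eqref{eq:inverse} fails for every $r<r_G$, whatever the mixing proportions. Conversely, for any $G$ distinct components, \eqref{eq:inverse} holds with $r=r_G$ for almost all proportions, and with $r=4G-4$ for all positive proportions.

Section~\ref{sec:method} explains the mechanism and states these results. Section~\ref{sec:est} derives rates of estimation, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:disc} says what remains open. The main proofs are in the appendices.

\section{Methodology}\label{sec:method}

\subsection{Generalized Hyperbolic Distribution}

We use the parameterization of \cite{browne15}. Let $W$ have the generalized inverse Gaussian (GIG) density
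\[
\frac{w^{\lambda-1}}{2K_\lambda(\omega)}\exp\Big\{-\frac\omega2\Big(w+\frac1w\Big)\Big\},\qquad w>0,
\]
with index $\lambda\in\mathbb R$ and concentration $\omega>0$. Here $K_\lambda$ is the modified Bessel function of the third kind. Let $\mathbf U\sim\mathcal N_p(\mathbf 0,\bSigma)$ be independent of $W$, with $\bSigma$ positive definite and $p\ge1$. Then
\begin{equation}\label{eq:X}
\mathbf X=\bmu+W\bbeta+\sqrt W\,\mathbf U
\end{equation}
is generalized hyperbolic with parameter $\btheta=(\lambda,\omega,\bmu,\bSigma,\bbeta)$.

Throughout, a parameter $\Psi$ has positive proportions and $G$ distinct components, and $\|\cdot\|$ is the Euclidean norm. Let $\varphi_\Psi$ be the characteristic function of the mixture, and let $\nu$ be the uniform distribution on the unit ball of $\mathbb R^p$. Define
\[
h(\Psi,\Psi')^2=\int\Big\{\sqrt{f(\mathbf x\mid\Psi)}-\sqrt{f(\mathbf x\mid\Psi')}\Big\}^2d\mathbf x,\qquad
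d(\Psi,\Psi')^2=\int|\varphi_\Psi-\varphi_{\Psi'}|^2\,d\nu .
\]
The $L^1$ distance between the densities lies between $d$ and $2h$, so $d\le2h$. Constants may depend on $\Psi_0$.

\subsection{Indices That Differ by Integers}\label{sec:integer}

Suppose that the components share $(\omega,\bmu,\bSigma,\bbeta)$ and have indices $\lambda+k$, where $k$ runs over a finite set $S\subset\mathbb Z$. We call the elements of $S$ \emph{sites}. Let $\alpha_k$ be the proportion of the component at site $k$, divided by $2K_{\lambda+k}(\omega)$.

Consider \eqref{eq:X} when the density of $W$ is proportional to
\begin{equation}\label{eq:pert}
w^{\lambda-1}e^{-\omega(w+1/w)/2}\sum_{k\in S}\tilde\alpha_kw^ke^{s_kw+t_k/w}.
\end{equation}
Taking $\tilde\alpha_k=\alpha_k$ and $s_k=t_k=0$ gives the original mixture. Nearby values give another generalized hyperbolic mixture. Its component at site $k$ has parameter $(\lambda+k,\tilde\omega_k,\bmu,\eta_k\bSigma,\eta_k\bbeta)$, where
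\begin{equation}\label{eq:convert}
\tilde\omega_k^2=(\omega-2s_k)(\omega-2t_k),\qquad \eta_k^2=\frac{\omega-2t_k}{\omega-2s_k}.
\end{equation}
The change in the sum in \eqref{eq:pert} is the Laurent series $D(w)=\sum_{j\in\mathbb Z}E_jw^j$, with
\begin{equation}\label{eq:E}
E_j=\sum_{k\in S}\tilde\alpha_k\sum_{\substack{n_1,n_2\ge0\\ n_1-n_2=j-k}}\frac{s_k^{n_1}t_k^{n_2}}{n_1!\,n_2!}-\alpha_j\mathbf 1\{j\in S\}.
\end{equation}
The following definition records the sizes of these terms when $s_k$ and $t_k$ have orders $\varepsilon^{\sigma_k}$ and $\varepsilon^{\tau_k}$.

\begin{defn}\label{def:rays}
Each site $k$ has a \emph{right ray} $\rR_k$ of slope $\sigma_k\in(0,\infty]$ and a \emph{left ray} $\rL_k$ of slope $\tau_k\in(0,\infty]$. The ray $\rR_k$ has \emph{height} $\sigma_k(j-k)$ at integers $j>k$, and $\rL_k$ has height $\tau_k(k-j)$ at integers $j<k$. For $j\notin S$, let $N(j)$ be the least height of a ray at $j$. The rays that attain it are \emph{lowest} at $j$.
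\end{defn}

\subsection{Comments}

We describe informally where \eqref{eq:rG} comes from. Setting $s_0=\varepsilon$ creates terms $\varepsilon^jw^j$ for all $j\ge1$. A component at site $k$ can cancel three of them, those with $j=k-1,k,k+1$, by using $t_k$, $\tilde\alpha_k$ and $s_k$. This suggests an exponent near $3G$.

However, $t_k$ also creates negative powers of $w$, and these are too large when $k$ is small. The first $m$ components must therefore use their parameters $t_k$ to cancel negative powers instead. Balancing the two effects gives $2m^2\ge G$. Most of the work lies in showing that no other perturbation does better, including those that move the locations, skewness parameters and indices freely.

\subsection{Identifiability}

\begin{defn}
The \emph{order of identifiability} of $\Psi_0$ is the infimum of the $r>0$ for which \eqref{eq:inverse} holds with some $C$ in some neighbourhood of $\Psi_0$.
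\end{defn}

\begin{thm}\label{thm:fisher}
Let $\Psi_0$ be any parameter, with indices $\lambda_1^0,\dots,\lambda_G^0$.
\begin{enumerate}
\item[(i)] The Fisher information at $\Psi_0$ is singular if and only if two components share $(\omega,\bmu,\bSigma,\bbeta)$ and have indices that differ by $1$ or $2$. If there is no such pair, then $\|\Psi-\Psi_0\|\le C\,d(\Psi,\Psi_0)$ near $\Psi_0$.
\item[(ii)] In all cases, $\max_g|\lambda_g-\lambda_g^0|\le C\,d(\Psi,\Psi_0)$ near $\Psi_0$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

For $G\ge2$ we have $m<G$. Define sites $k_1<\dots<k_G$ by
\begin{equation}\label{eq:sites}
k_1=0,\qquad
k_i=\begin{cases}
2i-3,& 2\le i\le m,\ i\text{ even},\\
2i-4,& 2\le i\le m,\ i\text{ odd},\\
3i-m-3,& m<i\le G.
\end{cases}
\end{equation}
These are the first $m$ terms of $0,1,2,5,6,9,10,\dots$, followed by $2m,2m+3,2m+6,\dots$.

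\begin{thm}\label{thm:lower}
Let $G\ge2$, and fix any $(\lambda,\omega,\bmu,\bSigma,\bbeta)$ and any positive proportions $\bpi$. Let $\Psi_0$ have components $\btheta_g=(\lambda+k_g,\omega,\bmu,\bSigma,\bbeta)$. There are parameters $\Psi_\varepsilon\to\Psi_0$ such that, as $\varepsilon\downarrow0$,
\[
h(\Psi_\varepsilon,\Psi_0)=O(\varepsilon^{r_G}),
\]
while, up to errors $o(\varepsilon)$,
\[
\pi_1(\varepsilon)=\pi_1+\varepsilon\pi_1\frac{K_{\lambda+1}(\omega)}{K_\lambda(\omega)},\qquad
\omega_1(\varepsilon)=\omega-\varepsilon,\qquad
\bSigma_1(\varepsilon)=\Big(1+\frac\varepsilon\omega\Big)\bSigma .
\]
\end{thm}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\begin{defn}\label{def:generic}
Put $c_g=\pi_g(\omega_g/2)^{\lambda_g}/\{2K_{\lambda_g}(\omega_g)\}$. The proportions are \emph{generic} for the given components if $c_2/c_1,\dots,c_G/c_1$ are algebraically independent over $\mathbb Q$.
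\end{defn}

\begin{rem}
There are countably many nonzero rational polynomials, and each vanishes on a null set. So, for every choice of components, almost all proportions are generic.
\end{rem}

\begin{thm}\label{thm:upper}
Let $G\ge2$ and let $\Psi_0$ be any parameter. Then
\[
\|\Psi-\Psi_0\|^{r}\le C\,d(\Psi,\Psi_0)\qquad\text{near }\Psi_0
\]
with $r=4G-4$. If the proportions of $\Psi_0$ are generic, this holds with $r=r_G$.
\end{thm}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\begin{cor}
For every $p\ge1$ and $G\ge2$, the largest order of identifiability among $G$-component mixtures with generic proportions is $r_G$. For $G=2$, the largest order over all proportions is $4$.
\end{cor}
\begin{proof}
Combine Theorems~\ref{thm:lower} and~\ref{thm:upper} with $d\le2h$. For $G=2$ we have $r_G=4G-4=4$.
\end{proof}

\begin{rem}
The proofs do not use the identifiability argument of \cite{browne15}. We need linear independence of a larger family of functions (Lemma~\ref{lem:indep}), and this also yields their theorem.
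\end{rem}

\section{Parameter Estimation}\label{sec:est}

Suppose that we have $n$ independent observations, with empirical characteristic function $\varphi_n$. Fix a compact set $\mathcal C$ of parameters. Let $\hat\Psi$ be a measurable minimizer of $\int|\varphi_\Psi-\varphi_n|^2d\nu$ over $\mathcal C$, as in \cite{heathcote77}. This estimator uses no knowledge of $\Psi_0$. In the next statement, each parameter is labelled so as to be closest to $\Psi_0$.

\begin{thm}\label{thm:rates}
Let $G\ge2$.
\begin{enumerate}
\item[(i)] Let $\Psi_0\in\mathcal C$ and $C_0>0$. Put $r=r_G$ if $\Psi_0$ has generic proportions, and $r=4G-4$ otherwise. Uniformly over $\Psi\in\mathcal C$ with $h(\Psi,\Psi_0)\le C_0n^{-1/2}$,
\[
\mathbb E_\Psi\|\hat\Psi-\Psi\|=O(n^{-1/(2r)}),\qquad \mathbb E_\Psi\max_g|\hat\lambda_g-\lambda_g|=O(n^{-1/2}).
\]
\item[(ii)] Let $\Psi_0$ be as in Theorem~\ref{thm:lower}. There are $c>0$ and $\Psi_n\to\Psi_0$ such that, for large $n$, we have $h(\Psi_n,\Psi_0)\le\frac12n^{-1/2}$ and every estimator $\tilde\pi_1$ satisfies
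\[
\max_{\Psi\in\{\Psi_0,\Psi_n\}}\mathbb P_\Psi\big\{|\tilde\pi_1-\pi_1(\Psi)|\ge c\,n^{-1/(2r_G)}\big\}\ge\frac14 .
\]
The same holds for $\omega_1$ and for $\bSigma_1$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) By identifiability and compactness, the inequalities of Theorems~\ref{thm:fisher}(ii) and~\ref{thm:upper} hold throughout $\mathcal C$ with a larger constant. Write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$. We have $\mathbb E_\Psi\|\varphi_n-\varphi_\Psi\|_\nu^2\le1/n$ and
\[
d(\hat\Psi,\Psi_0)\le2\|\varphi_n-\varphi_{\Psi_0}\|_\nu\le2\|\varphi_n-\varphi_\Psi\|_\nu+4C_0n^{-1/2}.
\]
Apply the two inequalities to $\hat\Psi$ and to $\Psi$, and use Jensen's inequality.

(ii) We use the two-point method \citep[see][Chapter~2]{tsybakov09}. Take $\Psi_n=\Psi_\varepsilon$ with $\varepsilon$ a small multiple of $n^{-1/(2r_G)}$. The total variation distance between the two sample distributions is at most $\sqrt n\,h(\Psi_n,\Psi_0)\le1/2$. So the error probabilities of any test between them sum to at least $1/2$. The two values of $\pi_1$ differ by a positive multiple of $\varepsilon$, up to $o(\varepsilon)$. Apply the bound to the test that selects the value nearer to $\tilde\pi_1$. The argument for $\omega_1$ and $\bSigma_1$ is the same.
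\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Small numbers of components}

For $G=2$ the indices are $\lambda$ and $\lambda+2$. With $a=\alpha_0/\alpha_2$, the perturbation in Theorem~\ref{thm:lower} has
\[
s_0=\varepsilon,\qquad t_2\sim-a\varepsilon,\qquad s_2\sim-a\varepsilon^3/6,\qquad t_0\sim a^2\varepsilon^3/6 .
\]
Together with $\tilde\alpha_0$ and $\tilde\alpha_2$, these remove the powers $w^{-1},\dots,w^3$ from $D$. The largest remaining terms are multiples of $\varepsilon^4w^{-2}$ and $\varepsilon^4w^4$. Table~\ref{tab:rates} lists further cases.

\begin{table}[ht]
\caption{\label{tab:rates}The sites \eqref{eq:sites}, with the order of identifiability and the local minimax rate for generic proportions.}
\centering
\begin{tabular*}{\textwidth}{@{\extracolsep{\fill}}rlrl}
\hline
$G$ & Sites & $r_G$ & Rate\\
\hline
2 & $0,2$ & 4 & $n^{-1/8}$\\
3 & $0,1,4$ & 6 & $n^{-1/12}$\\
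4 & $0,1,4,7$ & 9 & $n^{-1/18}$\\
8 & $0,1,4,7,10,13,16,19$ & 21 & $n^{-1/42}$\\
9 & $0,1,2,6,9,12,15,18,21$ & 23 & $n^{-1/46}$\\
\hline
\end{tabular*}
\end{table}

\subsection{Exceptional mixing proportions}

The restriction to generic proportions in Theorem~\ref{thm:upper} cannot be dropped.

\begin{prop}\label{prop:exceptional}
In every dimension there is a mixture with $20$ distinct components whose order of identifiability exceeds $r_{20}=55$.
\end{prop}
\begin{proof}See Appendix~\ref{app:exceptional}.\end{proof}

\section{Discussion}\label{sec:disc}

For generic proportions, the identifiability of generalized hyperbolic mixtures can be strengthened to a local H\"older inequality with exponent $1/r_G$, and no further. The loss is caused by the free index. If the components share one index, as in a mixture of normal-inverse Gaussian distributions, Theorem~\ref{thm:fisher} shows that the information is nonsingular. The singular parameters form a null set. However, the lower bound of Theorem~\ref{thm:rates} applies to the worst-case risk over any class that contains a neighbourhood of one of our examples. It cannot be avoided by knowing $G$, bounding the proportions below, and keeping the component parameters at distance at least $1/2$.

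Two questions remain open. We have not found the largest order over all proportions when $G\ge3$. It lies between $r_G$ and $4G-4$, and it exceeds $r_G$ when $G=20$. Also, our upper bounds hold one of the two mixtures fixed. The exponent for inequalities that are uniform in both mixtures may be larger.

\appendix

\section{Proofs of Theorem~\ref{thm:lower} and Proposition~\ref{prop:exceptional}}\label{app:lower}

\subsection{Two lemmas}

We use the notation of Section~\ref{sec:integer}, with $0\in S$ and $|S|=G$.

\begin{lem}\label{lem:hellinger}
Suppose that $\tilde\alpha_k\to\alpha_k$ and $s_k,t_k=O(\varepsilon)$ as $\varepsilon\downarrow0$. Let $r>0$, and suppose that $E_j=O(\varepsilon^r)$ for each $j$. Then \eqref{eq:pert} has integral $1+O(\varepsilon^r)$, and the perturbed mixture satisfies $h(\Psi_\varepsilon,\Psi_0)=O(\varepsilon^r)$.
\end{lem}

\begin{proof}
In $D$, replace each $\exp(s_kw+t_k/w)$ by the terms of the exponential series of degree less than $\lceil r\rceil$. This gives a Laurent polynomial whose coefficients differ from the $E_j$ by $O(\varepsilon^r)$. Bounding the Taylor remainders, we obtain
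\[
|D(w)|\le C\varepsilon^r(w+1/w)^Ce^{C\varepsilon(w+1/w)},\qquad w>0 .
\]
Let $g_\varepsilon$ be the function \eqref{eq:pert}, and $g_0$ the original density of $W$. Since $\sum_k\alpha_kw^k\ge\alpha_0$,
\[
\int\frac{(g_\varepsilon-g_0)^2}{g_0}\,dw\le\frac1{\alpha_0}\int D(w)^2w^{\lambda-1}e^{-\omega(w+1/w)/2}\,dw=O(\varepsilon^{2r}).
\]
Hence $\int g_\varepsilon=1+O(\varepsilon^r)$, and the normalized $g_\varepsilon$ is within Hellinger distance $O(\varepsilon^r)$ of $g_0$. The conditional distribution of $\mathbf X$ given $W$ in \eqref{eq:X} is the same in both models. Passing from $W$ to $\mathbf X$ therefore cannot increase the distance.
\end{proof}

For a ray $\rho$, write $k(\rho)$ for its site. The next lemma is an instance of a standard lifting argument for leading-order solutions \citep[cf.][]{huber95,maclagan15}.

\begin{lem}\label{lem:lift}
Let all slopes be rational and at least $1$, with $\sigma_0=1$. Let $J\subset\mathbb Z\setminus S$. Suppose that exactly two rays are lowest at each $j\in J$, and that these pairs are the $2G-1$ edges of a tree on the $2G$ rays. Suppose that nonzero real numbers $x_\rho$ satisfy
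\begin{equation}\label{eq:leading}
\sum_{\rho\text{ lowest at }j}\alpha_{k(\rho)}\frac{x_\rho^{|j-k(\rho)|}}{|j-k(\rho)|!}=0,\qquad j\in J .
\end{equation}
Then, for some $\kappa\in(0,1]$, there are
\[
\tilde\alpha_k=\alpha_k+O(\varepsilon^\kappa),\qquad
s_k=\varepsilon^{\sigma_k}\{x_{\rR_k}+O(\varepsilon^\kappa)\},\qquad
t_k=\varepsilon^{\tau_k}\{x_{\rL_k}+O(\varepsilon^\kappa)\},
\]
with $s_0=x_{\rR_0}\varepsilon$, such that $E_j=0$ for $j\in S\cup J$. For every other $j$, the quantity $\varepsilon^{-N(j)}E_j$ equals the left side of \eqref{eq:leading} plus $O(\varepsilon^\kappa)$.
\end{lem}

\begin{proof}
Let $1/\kappa$ be a common denominator of the slopes, and put $\delta=\varepsilon^\kappa$. Substitute $s_k=\varepsilon^{\sigma_k}\tilde x_{\rR_k}$ and $t_k=\varepsilon^{\tau_k}\tilde x_{\rL_k}$ in \eqref{eq:E}, keeping $\tilde x_{\rR_0}=x_{\rR_0}$ fixed. The functions $E_j$ for $j\in S$, and $\varepsilon^{-N(j)}E_j$ for $j\notin S$, are analytic in $(\delta,\tilde\alpha,\tilde x)$. At $\delta=0$ the former equal $\tilde\alpha_j-\alpha_j$, and the latter equal the left side of \eqref{eq:leading} evaluated at $(\tilde\alpha,\tilde x)$.

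Root the tree at $\rR_0$, and match each $j\in J$ with the endpoint of its edge that is farther from the root. List the unknowns $\tilde\alpha_k$ first, and then the $\tilde x_\rho$ by distance from the root. At $(0,\alpha,x)$, the Jacobian of the $3G-1$ equations indexed by $S\cup J$ is then triangular. Its diagonal entries are nonzero because $x_\rho\ne0$. The implicit function theorem gives a solution that is analytic in $\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Take the sites \eqref{eq:sites}, and note that $k_G+1=r_G-1$. Put
\[
J=\{-m,\dots,r_G-1\}\setminus S .
\]

\noindent\underline{Part I: the slopes}\\
Put $\sigma_0=1$, so that $\rR_0$ has height $j$ at $j$. Choose the other slopes as follows.
\begin{enumerate}
\item[(a)] For even $i<m$, the sites $k_i$ and $k_{i+1}$ are $2i-3$ and $2i-2$. Put $\sigma_{k_i}=2i/3$ and $\sigma_{k_{i+1}}=4i/3$. Then $\rR_{k_{i+1}}$ meets $\rR_{k_i}$ at $2i-1$, at height $4i/3<2i-1$, and $\rR_{k_i}$ meets $\rR_0$ at $2i$.
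\item[(b)] For $i>m$, and for $i=m$ if $m$ is even, put $\sigma_{k_i}=k_i+1$. Then $\rR_{k_i}$ meets $\rR_0$ at $k_i+1$.
\item[(c)] For $i>m$, put $\tau_{k_i}=k_i-1$. Then $\rL_{k_i}$ meets $\rR_0$ at $k_i-1$.
\item[(d)] For $i=m,\dots,1$, define $\tau_{k_i}$ by $\tau_{k_i}(k_i+i)=\tau_{k_{i+1}}(k_{i+1}+i)$. Then $\rL_{k_i}$ meets $\rL_{k_{i+1}}$ at $-i$.
\end{enumerate}
All slopes are rational and at least $1$. Each point of $J$ occurs exactly once in this list, and the listed pairs form a tree rooted at $\rR_0$.

\medskip
\noindent\underline{Part II: the lowest rays}\\
First let $j>0$ with $j\notin S$. A ray in (a), (b) or (c) lies strictly above $\rR_0$ at $j$, unless $j$ is one of the points listed for it. For the rays in (d), we have
\[
\tau_{k_1}>\dots>\tau_{k_{m+1}}=2m-1>k_m ,
\]
so they also lie strictly above $\rR_0$ at positive points. Hence the listed pairs are exactly the lowest rays at the positive points of $J$, and $N(j)=j$ for $j\ge r_G$.

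Now let $j=-y$ with $y\ge1$. Only left rays are defined there. Those with $i>m+1$ lie strictly above $\rL_{k_{m+1}}$, because they are steeper and start farther away. For $i\le m$, the height of $\rL_{k_i}$ minus that of $\rL_{k_{i+1}}$ is $(\tau_{k_i}-\tau_{k_{i+1}})(y-i)$. So, for $y\le m$, the lowest rays are exactly $\rL_{k_y}$ and $\rL_{k_{y+1}}$. For $y>m$ the lowest ray is $\rL_{k_{m+1}}$, and $2m^2\ge G$ gives
\[
N(-y)\ge(2m-1)(3m+1)=6m^2-m-1\ge r_G .
\]

\noindent\underline{Part III: real solutions}\\
On each edge, the ray farther from the root enters \eqref{eq:leading} with an odd exponent. The exponent is $1$ or $3$ in (a), $1$ in (b) and (c), and $k_i+i$ in (d). The last is odd by \eqref{eq:sites}. Starting from $x_{\rR_0}=1$, we can therefore solve \eqref{eq:leading} along the tree in nonzero real numbers. Lemma~\ref{lem:lift} gives $E_j=O(\varepsilon^{r_G})$ for all $j$, and Lemma~\ref{lem:hellinger} gives the bound on $h$.

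Finally, $s_0=\varepsilon$ and $t_0=o(\varepsilon)$, so \eqref{eq:convert} gives the expansions of $\omega_1$ and $\bSigma_1$. We have $k\tau_k\ge2$ for every site $k>0$, so $E_0=0$ gives $\tilde\alpha_0=\alpha_0+O(\varepsilon^2)$. The term $k=0$ of \eqref{eq:pert} thus has integral $\pi_1\{1+\varepsilon K_{\lambda+1}(\omega)/K_\lambda(\omega)\}+o(\varepsilon)$. The normalizing constant is $1+O(\varepsilon^{r_G})$, which gives the expansion of $\pi_1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:exceptional}}\label{app:exceptional}

\begin{proof}
Take $J=\{-4,\dots,54\}\setminus S$, where
\[
S=\{0,1,2,5,8,11,14,17,20,23\}\cup\{27,30,33,35,38,41,44,47,50,53\}.
\]
Give the first ten sites the slopes (a)--(d) with $m=4$. Their pairs account for the points of $J$ below $25$.

Put $F(j)=\frac52(1+|j-34|)$. Then $F(j)<j$ exactly when $25<j<55$, with equality at $25$ and $55$. Set $\tau_{35}=\sigma_{33}=5/2$, so that $\rL_{35}$ and $\rR_{33}$ have height $F$ wherever they are defined. Thus $\rL_{35}$ meets $\rR_0$ at $25$ and meets $\rR_{33}$ at $34$.

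Each of the other $18$ rays from the last ten sites starts at one of the remaining $18$ points $j\in J$, namely $j=k+1$ for $\rR_k$ and $j=k-1$ for $\rL_k$. Give it slope $F(j)$. This slope exceeds $5/2$, so the ray meets $F$ at $j$ and lies strictly above $F$ elsewhere.

For $1\le y\le4$, the height of $\rL_8$ at $-y$ is $7(8+y)<F(-y)$, so the new rays are not lowest there. Hence exactly two rays are lowest at each point of $J$, and the pairs form a tree. Moreover, $N(j)\ge56$ for $j\le-5$ and for $j\ge56$. At $55$ the lowest rays are $\rR_0$ and $\rR_{33}$.

Take
\[
x_{\rR_0}=-1,\qquad x_{\rL_{35}}=x=\Big(\frac{10!\,\alpha_0}{25!\,\alpha_{35}}\Big)^{1/10},\qquad x_{\rR_{33}}=-\frac{\alpha_{35}\,x}{\alpha_{33}} .
\]
This solves \eqref{eq:leading} at $25$ and $34$. On every other edge the new unknown has an odd exponent, so Lemma~\ref{lem:lift} applies. At $j=55$, the left side of \eqref{eq:leading} is
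\[
\frac{(\alpha_{35}x)^{22}}{22!\,\alpha_{33}^{21}}-\frac{\alpha_0}{55!}.
\]
Choose $\alpha_{33}>0$ so that this vanishes. The condition is preserved when all $\alpha_k$ are multiplied by a constant, so we can make the proportions sum to one. Then $E_j=O(\varepsilon^{55+\kappa})$ for all $j$. Lemma~\ref{lem:hellinger} gives $h=O(\varepsilon^{55+\kappa})$, whereas $\omega_1(\varepsilon)=\omega+\varepsilon+o(\varepsilon)$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:fisher} and~\ref{thm:upper}}\label{app:upper}

\subsection{Linear independence}

For $y>0$, define
\[
H_\lambda(y)=\int_0^\infty w^{\lambda-1}e^{-yw-1/w}\,dw=2y^{-\lambda/2}K_\lambda(2\sqrt y).
\]
By \eqref{eq:X}, a univariate component has moment generating function
\begin{equation}\label{eq:mgf}
\frac{(\omega/2)^\lambda}{2K_\lambda(\omega)}\,e^{\mu\xi}H_\lambda(Q(\xi)),\qquad Q(\xi)=\frac\omega4(\omega-2\beta\xi-\Sigma\xi^2).
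\end{equation}
The map $(\omega,\beta,\Sigma)\mapsto Q$ is an analytic diffeomorphism onto the real quadratics with negative leading coefficient and $Q(0)>0$. Let $\xi_-<0<\xi_+$ be the roots of $Q$, and write
\[
Q=A(\xi-\xi_-)(\xi_+-\xi)=B-u^2,\qquad u=\sqrt A\,\Big(\xi-\frac{\xi_++\xi_-}2\Big),
\]
where $A,B>0$. Integration by parts gives $yH_\lambda=(\lambda-1)H_{\lambda-1}+H_{\lambda-2}$. So, with all functions evaluated at $Q$,
\begin{equation}\label{eq:rec}
u^2H_\lambda=BH_\lambda-(\lambda-1)H_{\lambda-1}-H_{\lambda-2}.
\end{equation}

\begin{lem}\label{lem:indep}
The functions $e^{\mu\xi}u^a\,\partial_\lambda^lH_\lambda(Q(\xi))$ are linearly independent near $\xi=0$. Here $\mu,\lambda\in\mathbb R$, $Q$ is as above, $a\in\{0,1\}$, and $l\ge0$.
\end{lem}

\begin{proof}
We use two classical facts.
\begin{itemize}
\item As $z\to\infty$ in any closed subsector of $|\arg z|<3\pi/2$, we have $K_\lambda(z)=O(|z|^{-1/2}|e^{-z}|)$, locally uniformly in $\lambda\in\mathbb C$ \citep[Section~10.40]{olver10}. By Cauchy's formula, the same holds for derivatives in $\lambda$.
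\item If $F\not\equiv0$ is bounded and holomorphic on the closed upper half-plane, then $\int_{\mathbb R}(1+y^2)^{-1}\log|F(y)|\,dy>-\infty$ \citep[Chapter~III]{koosis88}.
\end{itemize}

\noindent\underline{Part I: separating exponentials}\\
Let $\Omega=\{|\xi|>C,\ |\arg\xi|<3\pi/4\}$. Suppose that a finite sum $\sum_ie^{\zeta_i\xi}F_i(\xi)$ vanishes on $\Omega$, where the $\zeta_i\in\mathbb C$ are distinct and the $F_i$ are holomorphic with polynomial growth. We claim that every $F_i$ vanishes.

Choose $\phi\in(\pi/2,3\pi/4)$ so that the numbers $\operatorname{Re}(\zeta_ie^{\mathrm i\phi})$ are distinct, and let $i=1$ give the largest. The set $\Omega$ contains a closed half-plane whose boundary has direction $e^{\mathrm i\phi}$. The relation shows that $F_1$ decays exponentially along one half of this boundary. Applying the second fact to $F_1$ divided by a power of $\xi$ gives $F_1\equiv0$. The claim follows by induction.

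\medskip
\noindent\underline{Part II: reduction to one pair $(\mu,Q)$}\\
Suppose that a nonempty linear combination, with all coefficients nonzero, vanishes. Each term is holomorphic off its own two cuts $(-\infty,\xi_-]$ and $[\xi_+,\infty)$. Let $\xi^*$ be the least $\xi_+$ that occurs, and let $U$ be the sum of the terms with $\xi_+=\xi^*$.

Continue $U$ to $\mathbb C\setminus(-\infty,\xi^*]$ from the upper and from the lower half-plane, obtaining $U^+$ and $U^-$. The other terms are holomorphic across the real axis just to the right of $\xi^*$. Hence $U^+=U^-$. In $U^\pm$, the argument of the Bessel function is
\[
z=2e^{\mp\mathrm i\pi/2}\sqrt A\,(\xi-\xi_+)^{1/2}(\xi-\xi_-)^{1/2}=\mp2\mathrm i\sqrt A\,\xi+O(1),
\]
with principal square roots. On $\Omega$ we have $|\arg z|\le5\pi/4+o(1)$. By the first fact, for large $C$ each term of $U^\pm$ equals $\exp\{(\mu\pm2\mathrm i\sqrt A)\xi\}$ times a function of polynomial growth on $\Omega$.

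Apply Part I to $U^+-U^-$. It shows that the terms of $U$ with any given $(\mu,A)$ sum to zero. We thus have a nonempty relation in which $(\mu,A,\xi_+)$ is common to all terms. Repeating the argument after the reflection $\xi\mapsto-\xi$ gives one in which $\xi_-$ is common too.

\medskip
\noindent\underline{Part III: one pair $(\mu,Q)$}\\
The relation now reads $U_0(B-u^2)+uU_1(B-u^2)=0$ for $|u|<\sqrt B$. Taking even and odd parts gives $U_0=U_1=0$ on $(0,B)$. Each $U_a$ is the Laplace transform of $e^{-1/w}$ times a combination of the functions $w^{\lambda-1}(\log w)^l$. These functions are linearly independent. So all coefficients vanish, a contradiction.
\end{proof}

For $\mathbf z\ne\mathbf 0$, the projection $\mathbf z'\mathbf X$ has parameter $(\lambda,\omega,\mathbf z'\bmu,\mathbf z'\bSigma\mathbf z,\mathbf z'\bbeta)$. Finitely many distinct parameters stay distinct for all $\mathbf z$ outside a proper algebraic set. This device is due to \cite{yakowitz68} and is also used by \cite{browne15}. With it, the case $a=l=0$ of Lemma~\ref{lem:indep} gives identifiability in every dimension.

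\subsection{Expansion along an arc}\label{app:arc}

Write $\ord$ for the order of vanishing at $\varepsilon=0$. Let $\Psi(\varepsilon)$ be a nonconstant real-analytic arc with $\Psi(0)=\Psi_0$. Suppose that, for a positive integer $T$,
\begin{equation}\label{eq:arc}
q=\ord\{\Psi(\varepsilon)-\Psi_0\},\qquad d(\Psi(\varepsilon),\Psi_0)=O(\varepsilon^T).
\end{equation}
Our aim is to bound $T/q$.

By \eqref{eq:arc}, the Taylor coefficients in $\varepsilon$ of $\varphi_{\Psi(\varepsilon)}-\varphi_{\Psi_0}$ of order less than $T$ vanish on the unit ball. Choose a projection $\mathbf z$ that keeps distinct values of $(\omega,\bmu,\bSigma,\bbeta)$ in $\Psi_0$ distinct and does not annihilate the leading coefficient of the arc. Only a proper algebraic set of $\mathbf z$ is excluded. The projection preserves $q$, the indices and the numbers $c_g$. We may therefore assume that $p=1$ and, by analytic continuation, that the two moment generating functions agree modulo $\varepsilon^T$ near $\xi=0$.

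Put two components of $\Psi_0$ in the same \emph{class} if they share $(\mu,Q)$ and their indices differ by an integer. Fix a class, with indices $\lambda+k$ for $k\in S$. From now on we label its components by their sites, and write $c_k$ for the numbers in Definition~\ref{def:generic}. Along the arc, the contribution of site $k$ to the moment generating function can be written as
\begin{equation}\label{eq:coords}
\tilde c_k\,e^{\mu\xi}\int_0^\infty w^{\lambda+k+\ell_k-1}e^{-Qw-1/w}\exp\{(s_k+s_k'u)w+t_k/w+t_k'u\}\,dw .
\end{equation}
Indeed, \eqref{eq:coords} equals
\[
\tilde c_k(1-t_k)^{\lambda+k+\ell_k}e^{\mu\xi+t_k'u}H_{\lambda+k+\ell_k}\big((1-t_k)(Q-s_k-s_k'u)\big).
\]
Compare this with \eqref{eq:mgf}. The perturbed quadratic determines $t_k$ and then $s_k,s_k'$. The location determines $t_k'$, the index determines $\ell_k$, and the proportion determines $\tilde c_k$. Thus $(\tilde c_k-c_k,\ell_k,s_k,s_k',t_k,t_k')$ are analytic local coordinates for the component and its proportion, vanishing at $\Psi_0$. Give the rays of the class the slopes
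\[
\sigma_k=\min(\ord s_k,\ord s_k'),\qquad \tau_k=\min(\ord t_k,\ord t_k').
\]

As a formal series in $\varepsilon$, \eqref{eq:coords} is
\begin{equation}\label{eq:series}
\tilde c_k\,e^{\mu\xi}\sum_{n_1,\dots,n_4\ge0}\frac{s_k^{n_1}(s_k')^{n_2}t_k^{n_3}(t_k')^{n_4}}{n_1!\,n_2!\,n_3!\,n_4!}\,u^{n_2+n_4}H_{\lambda+\ell_k+k+n_1+n_2-n_3}(Q).
\end{equation}
Repeated use of \eqref{eq:rec} brings it to the form
\[
e^{\mu\xi}\sum_{j\in\mathbb Z}(e_{kj}+f_{kj}u)H_{\lambda+\ell_k+j}(Q),\qquad e_{kj},f_{kj}\in\mathbb R[[\varepsilon]],
\]
with finitely many terms at each order in $\varepsilon$. Now expand in powers of $\ell_k$. Different classes involve disjoint sets of the functions in Lemma~\ref{lem:indep}. That lemma therefore gives, for every class and every $j\in\mathbb Z$, the following congruences modulo $\varepsilon^T$:
\begin{equation}\label{eq:cong}
\sum_{k\in S}e_{kj}\equiv c_j\mathbf 1\{j\in S\},\qquad \sum_{k\in S}f_{kj}\equiv0,\qquad \sum_{k\in S}\ell_ke_{kj}\equiv0 .
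\end{equation}

\begin{lem}\label{lem:index}
Every $\ell_k$ has order at least $T$. If $T>q$, then in some class the least slope is $q$.
\end{lem}

\begin{proof}
Let $q'\ge q$ be the least slope in a class. By \eqref{eq:series}, $e_{kj}-\tilde c_k\mathbf 1\{j=k\}$ has order at least $q'$. Choose $j\in S$ to minimize $\ord\ell_j$. The third sum in \eqref{eq:cong} then has order exactly $\ord\ell_j$, which proves the first assertion.

If $T>q$ and $q'>q$, the first congruence gives $\ord(\tilde c_j-c_j)>q$ for all $j\in S$. All coordinates of the class then have order greater than $q$. This cannot happen in every class.
\end{proof}

Define
\[
x_k^\pm=s_k\pm\sqrt B\,s_k',\quad y_k^\pm=t_k\pm\mathrm i\,t_k',\quad
X_{kj}^\pm=e_{kj}\pm\sqrt B\,f_{kj},\quad Y_{kj}^\pm=e_{kj}\pm\mathrm i\,f_{k,j+1}.
\]

\begin{lem}\label{lem:leading}
Let $l=|j-k|\ge1$. If $j>k$, then, up to terms of order greater than $l\sigma_k$,
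\[
X_{kj}^\pm=c_k\frac{(x_k^\pm)^l}{l!},\qquad Y_{kj}^\pm=c_k\frac{(x_k^+)^l+(x_k^-)^l}{2\,l!}.
\]
If $j<k$, then, up to terms of order greater than $l\tau_k$,
\[
Y_{kj}^\pm=c_k\frac{(y_k^\pm)^l}{l!},\qquad X_{kj}^\pm=c_k\frac{(y_k^+)^l+(y_k^-)^l}{2\,l!}.
\]
When the relevant slope is infinite, these series vanish.
\end{lem}

\begin{proof}
Abbreviate $H_{\lambda+\ell_k+i}(Q)$ to $[i]$. Say that $u^a[i]$ has upper degree $i$ and lower degree $i-a$. The rule \eqref{eq:rec} never raises the upper degree, and the part that preserves it is $u^2[i]\mapsto B[i]$. It never lowers the lower degree, and the part that preserves it is $u^2[i]\mapsto-[i-2]$. The general term of \eqref{eq:series} has upper degree $k+n_1+n_2-n_3$ and lower degree $k+n_1-n_3-n_4$.

Let $j>k$. A term can contribute to $[j]$ or $u[j]$ only if $n_1+n_2\ge l$. Its order exceeds $l\sigma_k$ unless $n_1+n_2=l$ and $n_3=n_4=0$. Those terms sum to $\tilde c_k(s_k+s_k'u)^l[j]/l!$, in which $u^2$ is to be replaced by $B$. This gives the formula for $X_{kj}^\pm$. The same argument gives $\ord f_{k,j+1}\ge(l+1)\sigma_k$. So, to the stated accuracy, $Y_{kj}^\pm$ equals $e_{kj}=(X_{kj}^++X_{kj}^-)/2$.

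Let $j<k$. Both $[j]$ and $u[j+1]$ have lower degree $j$, so a term can contribute to them only if $n_3+n_4\ge l$. Its order exceeds $l\tau_k$ unless $n_3+n_4=l$ and $n_1=n_2=0$. In those terms each factor $u^2$ contributes $-1$, and the binomial theorem gives the formula for $Y_{kj}^\pm$. Finally, $u[j]$ has lower degree $j-1$, so $\ord f_{kj}\ge(l+1)\tau_k$. So, to the stated accuracy, $X_{kj}^\pm$ equals $e_{kj}=(Y_{kj}^++Y_{kj}^-)/2$.
\end{proof}

\subsection{The graph of cancellations}

Call an integer $j\notin S$ \emph{active} if $N(j)<T$. The next lemma rests on the basic principle of tropical geometry, that a sum can cancel only if its least valuation is attained twice \citep{maclagan15}. We refine the order of vanishing by assigning generic values to the coefficients, in the spirit of \cite{huber95}.

\begin{lem}\label{lem:forest}
To each active $j$ one can assign an edge joining two distinct rays that are lowest at $j$. If the proportions are generic, this can be done so that the resulting multigraph on the rays has no cycle, and in particular no repeated edge.
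\end{lem}

\begin{proof}
\noindent\underline{Part I: a valuation}\\
We choose a real-valued valuation $v$ on $\mathbb C$ that is trivial on $\mathbb Q$, and put $\gamma_k=v(c_k)$. For arbitrary proportions take $v$ trivial.

For generic proportions, fix $k_*\in S$. The ratios $c_k/c_{k_*}$, $k\ne k_*$, are algebraically independent. Assign them real values that are linearly independent over $\mathbb Q$, and give a rational polynomial in them the least value of its monomials. This defines a valuation on the field that they generate. A real-valued valuation extends to a real-valued valuation of any larger field \citep[see][]{engler05}, and we take such an extension to $\mathbb C$. The differences $\gamma_k-\gamma_{k_*}$, $k\ne k_*$, are then linearly independent over $\mathbb Q$.

For a series in $\mathbb C[[\varepsilon]]$ with leading term $a\varepsilon^i$, put $V=(i,v(a))$. With the lexicographic order, $V$ is a valuation. For a ray $\rho$ of finite slope at site $k$, put
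\[
(a_\rho,b_\rho)=\begin{cases}\min_\pm V(x_k^\pm),&\rho=\rR_k,\\ \min_\pm V(y_k^\pm),&\rho=\rL_k,\end{cases}
\qquad
V_\rho(j)=\big(a_\rho|j-k|,\ \gamma_k+b_\rho|j-k|\big).
\]
Then $a_\rho$ is the slope of $\rho$, and the first entry of $V_\rho(j)$ is its height at $j$.

\medskip
\noindent\underline{Part II: the edges}\\
Let $j$ be active. Each site $k$ has exactly one ray $\rho$ defined at $j$, and rays of infinite slope contribute nothing. By Lemma~\ref{lem:leading}, all four series $X_{kj}^\pm$, $Y_{kj}^\pm$ have value at least $V_\rho(j)$, and at least one has exactly this value.

Suppose that a single ray minimizes $V_\rho(j)$. Then one of the four sums $\sum_kX_{kj}^\pm$, $\sum_kY_{kj}^\pm$ has a unique term of least value, and has order $N(j)<T$. But all four sums vanish modulo $\varepsilon^T$ by \eqref{eq:cong}. So at least two rays minimize $V_\rho(j)$. Join two of them by an edge. Both are lowest at $j$.

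\medskip
\noindent\underline{Part III: no cycles}\\
Let the proportions be generic, and suppose that there is a cycle. It consists of distinct rays $\rho_1,\dots,\rho_l$ and distinct active points $j_1,\dots,j_l$, with $l\ge2$ and
\[
V_{\rho_i}(j_i)=V_{\rho_{i+1}}(j_i),
\]
where indices are read modulo $l$. Divide the second entries by the common first entry $N(j_i)$:
\[
\frac{\gamma_{k(\rho_i)}}{N(j_i)}+\frac{b_{\rho_i}}{a_{\rho_i}}=\frac{\gamma_{k(\rho_{i+1})}}{N(j_i)}+\frac{b_{\rho_{i+1}}}{a_{\rho_{i+1}}}.
\]
Summing over $i$ gives
\begin{equation}\label{eq:cycle}
\sum_{i=1}^l\gamma_{k(\rho_i)}\Big\{\frac1{N(j_i)}-\frac1{N(j_{i-1})}\Big\}=0 .
\end{equation}
The numbers in braces are rational and sum to zero. None is zero, because $N(j_i)$ and $N(j_{i-1})$ are the heights of $\rho_i$ at different points.

Let $k$ be the least site with a ray on the cycle. Suppose that $\rL_k$ is on the cycle, with its two edges at $j'<j<k$. Its neighbour at $j$ must be $\rL_{k'}$ for some $k'>k$. Equality of heights at $j$ gives $\tau_{k'}<\tau_k$. Then $\rL_{k'}$ lies strictly below $\rL_k$ at $j'$, which is impossible.

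So only one ray of the cycle has site $k$, and the total coefficient of $\gamma_k$ in \eqref{eq:cycle} is nonzero. Since the coefficients sum to zero, \eqref{eq:cycle} is a nontrivial rational relation among the differences $\gamma_{k'}-\gamma_{k_*}$. This is a contradiction.
\end{proof}

\subsection{Counting the cancellations}

\begin{lem}\label{lem:count}
For an arc satisfying \eqref{eq:arc}, the following hold.
\begin{enumerate}
\item[(i)] If no class has two sites at distance $1$ or $2$, then $T\le q$.
\item[(ii)] If $G\ge2$, then $T\le(4G-4)q$.
\item[(iii)] If the proportions are generic, then $T\le r_Gq$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $r=T/q$, and assume that $r>1$. Take a class whose least slope is $q$ (Lemma~\ref{lem:index}), with the edges given by Lemma~\ref{lem:forest}. The rest of the argument concerns only rays and edges, so we may translate and reflect $\mathbb Z$ and divide all slopes by $q$. We can thus assume that all slopes are at least $1$, that $0\in S$, and that $\sigma_0=1$. A point $j\notin S$ is now active when $N(j)<r$.

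Put $\bar r=\lceil r\rceil$. Since $\rR_0$ has height $j$ at $j$, each of $0,1,\dots,\bar r-1$ is a site or is active. A ray from a negative site is never lowest at a positive point.

(i) Under the hypothesis, the point $1$ is active and $\rR_0$ is the only lowest ray there. This contradicts Lemma~\ref{lem:forest}. The same argument shows that our class has at least two sites. Both $4G-4$ and $r_G$ increase with $G$, so in (ii) and (iii) we may take $G=|S|$.

(ii) Let $G'$ be the number of nonnegative sites. The point $1$ is a site or carries an edge, so $G'\ge2$. Consider the edges at positive points.

If an edge joins two right rays, the one from the larger site is steeper and is never lowest at a later point. Its site is positive, so there are at most $G'-1$ such edges. If an edge joins two left rays, the one from the smaller site is steeper and is never lowest at an earlier point. Its site is positive and is not the largest, so there are at most $G'-2$ such edges.

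Between consecutive sites, the least height of a right ray increases strictly. The least height of a left ray, if finite, decreases strictly. So at most $G'-1$ edges join a right ray to a left ray. Adding the sites gives $\bar r\le4G'-4\le4G-4$.

(iii) The edges form a forest on $2G$ rays. So at most $3G-1$ integers are sites or active. Put
\[
\Delta=3G-1-\bar r\ge0 .
\]
At most $\Delta$ of those integers are negative. Hence some $j\in\{-\Delta-1,\dots,-1\}$ is not a site and has $N(j)\ge r$. It follows that
\begin{equation}\label{eq:leak}
\tau_k(k+\Delta+1)\ge r\qquad\text{for every site }k\ge0 .
\end{equation}

For an integer $y$ with $1\le y\le\bar r$, let $m_y$ be the number of sites in $[0,y)$. Suppose that no edge at a point of $(0,y)$ contains a left ray. These $y-m_y$ edges then form a forest on $m_y$ right rays, so
\begin{equation}\label{eq:initial}
y\le2m_y-1 .
\end{equation}
If this applies to $y=\bar r$, then $r\le2G-1\le r_G$ and we are done. Otherwise, let $y\in(0,\bar r)$ be the first point whose edge contains a left ray, say $\rL_k$ with $k>y$. Then \eqref{eq:initial} holds for this $y$.

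The left rays of the $m_y$ sites in $[0,y)$ lie on no edge at a positive point. So the edges at points of $(0,\bar r)$ form a forest on at most $2G-m_y$ rays. There are at least $\bar r-G$ of these edges, whence $\bar r-G\le2G-m_y-1$. This says that $m_y\le\Delta$, and \eqref{eq:initial} gives $y\le2\Delta-1$.

Since $\rL_k$ is lowest at $y$, we have $\tau_k(k-y)\le y$. Combining this with \eqref{eq:leak} and $k\ge y+1$,
\[
r\le y\,\frac{k+\Delta+1}{k-y}\le y(y+\Delta+2)\le(2\Delta-1)(3\Delta+1)=6\Delta^2-\Delta-1 .
\]
The right side is an integer, so it also bounds $\bar r=3G-1-\Delta$. Hence $G\le2\Delta^2$. Therefore $\Delta\ge\lceil\sqrt{G/2}\,\rceil$, and $r\le\bar r\le r_G$.
\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorems~\ref{thm:fisher} and~\ref{thm:upper}]
We use the curve selection lemma \citep{lojasiewicz65}. It states that if a point lies in the closure of a semianalytic set, then some real-analytic arc starts at that point and lies in the set for all small $\varepsilon>0$.

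The characteristic function is jointly analytic in $\Psi$ and its argument, and $\nu$ has compact support. So $d(\Psi,\Psi_0)^2$ is analytic in $\Psi$. Let $P(\Psi)$ be either $\|\Psi-\Psi_0\|^{2r}$, for a positive integer $r$, or $\sum_g(\lambda_g-\lambda_g^0)^2$. Suppose that no inequality $P\le Cd^2$ holds near $\Psi_0$. Then $(\Psi_0,0)$ lies in the closure of the semianalytic set
\[
\{(\Psi,\delta):\ d(\Psi,\Psi_0)^2<\delta^2P(\Psi)\}.
\]
Curve selection gives an arc on which $P>0$ for $\varepsilon>0$, and which satisfies \eqref{eq:arc} with $T=1+\frac12\ord P$.

For the first choice of $P$ we get $T=rq+1$. Under the respective hypotheses, this contradicts Lemma~\ref{lem:count} for $r=1$, $r=4G-4$ and $r=r_G$. For the second choice, some $\ell_k$ has order $T-1$, which contradicts Lemma~\ref{lem:index}. This proves Theorem~\ref{thm:upper} and both inequalities in Theorem~\ref{thm:fisher}.

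It remains to consider the Fisher information. It is finite, because the scores are conditional expectations of square-integrable complete-data scores. If it is singular, the derivative of the density vanishes in some direction, and so does the derivative of $\varphi_\Psi$. Along that line $d=O(\varepsilon^2)$, so $\|\Psi-\Psi_0\|\le Cd$ fails. Hence a pair of the stated kind exists.

Conversely, suppose that such a pair exists. Perturb it as in Section~\ref{sec:integer}, keeping its total proportion and all other components fixed. For $S=\{0,1\}$, take $s_0=\varepsilon$ and $\tilde\alpha_1=\alpha_1-\alpha_0\varepsilon$. For $S=\{0,2\}$, take $s_0=\varepsilon$ and $t_2=-\alpha_0\varepsilon/\alpha_2$. Leave the other quantities unchanged. In both cases every $E_j$ is $O(\varepsilon^2)$. Lemma~\ref{lem:hellinger} and the convexity of $h^2$ give $h=O(\varepsilon^2)$ along a smooth curve with nonzero velocity. By Fatou's lemma, the information in that direction is zero.
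\end{proof}

\end{document}
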